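# When Covariate-Shifted Data Augmentation Defeats Every Pooled Estimator, and What It Takes to Fix It

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra training points with labels from the true conditional distribution are known to hurt particular estimators. We determine when they hurt every estimator trained on the pooled data, for noisy linear regression with an $\ell_p$ bound on the parameters. Without augmentation, the risk vanishes at a dimension-free rate for every $1<p<\infty$. With unrestricted augmentation, we prove that the minimax risk is of order $(1-2/p)^2+\sigma/\sqrt n$, where $n$ is the original sample size and $\sigma$ is the noise level. Thus correct data destroys learnability for every $p\neq2$, even when it is drawn i.i.d. from a known distribution. The same happens for non-Euclidean Schatten and group norms, and for a single ReLU neuron. We locate the amount of augmentation at which learning fails. We also determine, up to logarithmic factors, how much unlabeled data restores the original rate.

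## 1 Introduction

Suppose a training set is enlarged with inputs from a different distribution, each labeled according to the true conditional law. The paper [A] calls this *covariate-shifted data augmentation*. It shows that augmentation can raise the test error of minimum norm interpolation in a well-specified linear model. Is this a defect of one estimator, or can correct data do harm that no training procedure avoids? A procedure that is told which points were added can simply delete them. We therefore consider *pooled* estimators, which see only the union of the two sets, as the augmented estimator of [A] does. One might expect a good pooled estimator to exist, since the original sample is still present and no label has been corrupted.

We show that this expectation fails for every $\ell_p$ norm except the Euclidean one. For a simple example, hide a long word, and let the true function be positive exactly on copies of that word with one letter erased. Let half of the test inputs be such copies. The original sample then reveals the word. Now add many random words with one letter erased. Among them, the true word's copies and their noisy labels look like one of a huge number of chance clusters. Our key observation is that this problem is exactly a linear regression with a dimension-free $\ell_p$ bound, for every $p\ne2$.

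Our main result, Theorem 1, determines the resulting error floor. As the original sample grows, the minimax risk of pooled estimators settles between
$$\tfrac1{25}(1-2/p)^2\qquad\text{and}\qquad 15\,(1-2/p)^2,$$
however small the positive noise level is. Corollary 1 gives a necessary condition for an arbitrary norm to escape the floor. The phenomenon requires a very large augmented set, and Theorem 2 places the critical size at $\exp(n^{1+o(1)})$.

Following [A], we then turn to unlabeled data as a remedy. Theorem 3 gives the minimax risk with $m$ unlabeled test inputs, up to logarithmic factors, for every $p\neq2$. For $p<2$, about $\sqrt n$ unlabeled inputs are necessary and sufficient to recover the rate without augmentation.

## 2 Setting

**Linear regression with a norm bound.** Fix $1<p<\infty$, its conjugate exponent $q$, and $\sigma>0$. Let $B_p$ be the unit $\ell_p$ ball of $\mathbb R^d$. The true parameter $\theta^\star$ lies in $B_p$, inputs lie in $B_q$, and the label of $x$ has law $\mathcal N(x^\top\theta^\star,\sigma^2)$. Throughout,
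$$\delta=|1-2/p|,\qquad s=\max\{2,p\}.$$

**Augmented training sets.** The standard inputs $X_{\rm std}$ are $n$ i.i.d. draws from an unknown distribution $P$. The extra inputs $X_{\rm ext}$ are any $N$ points of $B_q$. They may be random and may depend on $X_{\rm std}$, $P$ and $\theta^\star$. Given all inputs, the labels are drawn independently from the true conditional law.

**Pooled estimators.** A pooled estimator receives the $M=n+N$ labeled points $(X,Y)$ in uniformly random order. It knows $n,N,d,p,\sigma$. It may be randomized and may output any function $\hat f$, linear or not.

**Minimax predictive risk.** For a fresh $x\sim P$, define
$$\mathcal R_{n,N}=\sup_d\ \inf_{\hat f}\ \sup_{\theta^\star,P,X_{\rm ext}}\mathbb E\big(\hat f(x)-x^\top\theta^\star\big)^2,\qquad \mathcal R_n=\sup_N\mathcal R_{n,N}.$$
The zero predictor shows that $\mathcal R_n\le1$. Since zero inputs can be appended, $\mathcal R_{n,N}$ is nondecreasing in $N$. We write $\|\theta\|_P^2=\mathbb E_P(x^\top\theta)^2$, and $\|\theta\|_V^2$ for the same average over a sample $V$.

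## 3 Minimax risk of pooled estimators

### 3.1 An example where added data hides the signal

Fix integers $k>j\ge1$ and an alphabet $[A]$. A *word* is an element $w\in[A]^k$. A *pattern* is a word with exactly $j$ letters replaced by $*$. Let $Z$ be the set of patterns, and let $Z_w$ be the set of $D=\binom kj$ patterns obtained from $w$. Put
$$f_w(z)=\varepsilon\,\mathbf 1\{z\in Z_w\},\qquad Q=\mathrm{Unif}(Z),\qquad P_w=\tfrac12\mathrm{Unif}(Z_w)+\tfrac12Q.$$
The case $j=1$ suffices until Section 3.3.

**Lemma 1 (hiding).** *For all $n,j,\sigma$ there are $k,A,N$ with $\log N\le C_{j,\sigma}n^{1+1/j}$ such that the following holds for every $\varepsilon\in[0,1]$. Draw $w$ uniformly. Pool $n$ i.i.d. inputs from $P_w$ with $N$ i.i.d. inputs from $Q$, and label each input $z$ by $\mathcal N(f_w(z),\sigma^2)$. Then every pooled estimator satisfies*
$$\mathbb E\,\|\hat f-f_w\|^2_{L_2(P_w)}\ge\varepsilon^2/5 .$$

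To use this example, we need the $f_w$ to be linear functions of bounded norm, with an amplitude $\varepsilon$ that does not shrink as $k$ and $A$ grow. The representation must also be exact, because small errors on the many patterns outside $Z_w$ could together reveal $w$.

**Lemma 2 (linear representation).** *Let $p\ne2$ and $\beta=\delta/\cosh1$. For all $k,j,A$ there are a dimension $d$ and vectors $\theta_w\in B_p$, $x_z\in B_q$ such that*
$$x_z^\top\theta_w=\frac{\beta^j}{\sqrt2}\,\mathbf 1\{z\in Z_w\}.$$

Both lemmas are proved in Appendix A. To see why $p=2$ is special, note that tensor products of unit vectors produce kernels $\zeta^{h}$, where $h$ is a Hamming distance. In our construction, Euclidean vectors give only real values of $\zeta$. For $p\neq2$, the attainable values include a complex circle of radius $\beta$. Averaging around that circle isolates a single distance.

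### 3.2 Characterizing the error floor

**Theorem 1.** *There is a universal constant $C$ such that, for all $1<p<\infty$, $\sigma>0$ and $n\ge1$,*
$$\max\Big\{\frac{\delta^2}{25},\ \frac1{16}\min\Big(1,\frac{\sigma}{\sqrt n}\Big)\Big\}\ \le\ \mathcal R_n\ \le\ 15\,\delta^2+\frac{22\,\sigma}{\sqrt n}+Cn^{-3/5}.$$
*In particular, $\mathcal R_n\to0$ if and only if $p=2$. The lower bound $\delta^2/25$ holds even when the extra inputs are i.i.d. from a known distribution that does not depend on $\theta^\star$, $P$ or $X_{\rm std}$.*

For $n^{-1/10}\le\sigma\le\sqrt n$, the two sides agree up to a universal factor, uniformly in $p$. Without augmentation the risk tends to zero for every $p$ (Theorem 2), so the floor is caused entirely by the added data.

The floor does not depend on $\sigma$, yet some noise is essential. When $\sigma=0$, every interpolant in $B_p$ has vanishing risk, by Lemma 5 in Appendix B.

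The upper bound is attained by a predictor $\hat f(x)=\gamma(x)^\top Y$ whose weights depend only on the pooled inputs. The next lemma shows that one choice of weights serves every test distribution at once.

**Lemma 3 (one smoother for all test distributions).** *Let $X\in\mathbb R^{M\times d}$, let $\mathcal X\subset B_q$ be finite, and let $\alpha,t>0$ with $\delta t\le1$. Put*
$$r(P)=\sup_{\theta\in B_p}\big(\|\theta\|_P-\alpha\|X\theta\|_2\big).$$
*There are vectors $\gamma(x)\in\mathbb R^M$, $x\in\mathcal X$, such that for every distribution $P$ on $\mathcal X$ and every $\theta\in B_p$,*
$$\underbrace{\mathbb E_P\big(\theta^\top(x-X^\top\gamma(x))\big)^2}_{\text{bias}}+\underbrace{\sigma^2\,\mathbb E_P\|\gamma(x)\|_2^2}_{\text{variance}}\le\frac{15}{t^2}+\frac{\sigma^2\alpha^2t^2}{4}+28\,r(P)^2 .$$

Adding rows to $X$ can only decrease $r(P)$. The parameter $t$ trades bias against variance, and the restriction $t\le1/\delta$ produces the floor. Appendix C proves the lemma and the upper bound.

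The argument extends to other models. For a general norm, inputs lie in its unit ball and parameters lie in the dual ball.

**Corollary 1.**

(a) *For parameters bounded in the Schatten $p$-norm, every limit point of $\mathcal R_n$ lies in $[\delta^2/25,\,15\delta^2]$. The same holds for the group norm $\ell_{p_1}(\ell_{p_2})$, $1<p_1,p_2<\infty$, with $\delta=\max_i|1-2/p_i|$.*

(b) *Let inputs lie in an infinite-dimensional Banach space. Let $a$ be the supremum of its Rademacher types and $b$ the infimum of its cotypes. Then for all $n$,*
$$\mathcal R_n\ge\tfrac1{25}\max\{2/a-1,\ 1-2/b\}^2 .$$
*Hence the risk can vanish only if $a=b=2$.*

(c) *For a single neuron $x\mapsto(\theta^\top x-\frac14)_+$ with $\|\theta\|_2,\|x\|_2\le1$, the corresponding minimax risk is at least $1/80$ for all $n$.*

The proof is in Appendix C.3. Part (c) separates kernel regression, which is covered by $p=2$, from networks with even one trainable hidden unit.

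### 3.3 Effect of the size of the augmented set

**Theorem 2.** *Fix $p$ and $\sigma$.*

(a) *There are $c,C>0$ such that for all $n\ge1$ and $N\ge0$,*
$$c\,n^{-2/(s+2)}\le\mathcal R_{n,0}\le\mathcal R_{n,N}\le C\Big(\frac{\log(2n+2N)}{n}\Big)^{2/(s+2)}.$$

(b) *For every integer $j\ge1$, if $\log N\ge C_{j,\sigma}n^{1+1/j}$, then $\mathcal R_{n,N}\ge(\delta/2)^{2j}/10$.*

The proof is in Appendix D. The risk therefore vanishes when $\log N=o(n)$. For $p\ne2$, it stays bounded away from zero when $\log N\ge n^{1+\eta}$, for any fixed $\eta>0$. Equivalently, to reach a small fixed error, a pooled estimator needs a number of standard points that grows almost linearly in $\log N$.

## 4 Using unlabeled data to remove the floor

Now give the estimator a sample $U$ of $m$ unlabeled inputs from $P$, independent of the training data. Let $\mathcal R_n^{(m)}$ be the resulting minimax risk, again with $N$ unrestricted.

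The X-regularization of [A] uses both unlabeled data and a model trained on the standard points alone. That model is unavailable here, so we use $U$ to find a substitute for the standard sample. Among all $n$-element subsets $J$ of the pool, choose one minimizing
$$\Delta(J)=\sup_{\theta\in B_p}\big(\|\theta\|_U^2-27^2\|\theta\|_J^2\big).\tag{1}$$
Then run the estimator of Theorem 2(a) on $J$. The selection does not look at labels, and $J$ need not contain any standard point.

**Theorem 3.** *Fix $p\ne2$ and $\sigma$. There are $c,C>0$ such that for all $n,m\ge1$,*
$$c\Big(n^{-\frac2{s+2}}+m^{-\frac2s}\Big)\le\mathcal R_n^{(m)}\le C\Big(\Big(\frac{\log2n}{n}\Big)^{\frac2{s+2}}+m^{-\frac2s}\log^2(2m)\Big).$$
*The selection rule (1) attains the upper bound.*

See Appendix E for the proof. Up to logarithmic factors, the rate without augmentation returns exactly when $m\gtrsim n^{s/(s+2)}$. This is $\sqrt n$ for $p<2$ and $n^{p/(p+2)}$ for $p>2$.

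## 5 Related work and discussion

**Harm from correct data.** The results of [A] and Raghunathan et al. (2020) concern specific estimators. Larsen et al. (2026) study an adversary who inserts correctly labeled points into a classification sample; see also Johny (2026). Their labels are noiseless, and empirical risk minimization remains consistent for VC classes. Hanneke and Kpotufe (2022) prove limits on all adaptive multitask learners. Their tasks share an optimal classifier, whereas all our points share the entire conditional law. We know of no earlier result in which the norm of a linear model decides whether learning from pooled data is possible.

**Regression under covariate shift.** The closest positive result is due to Ma et al. (2023). They show that kernel ridge regression is nearly minimax given only a bound on the likelihood ratio, while constrained least squares can fail. Consistency at $p=2$ is expected from their work. Theorem 1 shows that it is lost under an arbitrarily small change of $p$, whatever estimator is used. Lei et al. (2021) study minimax linear regression with information about the target inputs. Rule (1) is a one-sided version of discrepancy minimization (Mansour et al., 2009).

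**Origins of the tools.** Lemma 1 uses the second moment method for hidden structures, as in Addario-Berry et al. (2010). Extracting one distance from an analytic family of kernels is familiar from Pytlik and Szwarc (1986). The contrast between $p=2$ and $p\neq2$ parallels Igari's (1969) theorem on functions of $L_p$ multipliers. The Hamming distance one matrix is known to have no bounded Euclidean factorization (Hambardzumyan et al., 2023). Lemma 3 interpolates between Hilbert space operators and regular operators, as in Pisier (2010). Appendix B contains versions of known bounds (Zhang, 2002; Srebro et al., 2010). Appendix D combines minimum distance estimation (Yatracos, 1985) with the disagreement sets of Amortila et al. (2024).

**Limitations.** Our results are worst case over the dimension, and we make no claim of computational efficiency. The classification is complete for $\ell_p$, Schatten and group norms. For general spaces, we do not decide the borderline case $a=b=2$ of Corollary 1(b).

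## References

[A] Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript.

L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.

P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.

L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.

S. Igari. Functions of $L^p$-multipliers. *Tôhoku Math. J.*, 1969.

J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

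Q. Lei, W. Hu, J. D. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.

C. Ma, R. Pathak, M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.

Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.

B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.

G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. AMS*, 2010.

T. Pytlik, R. Szwarc. An analytic family of uniformly bounded representations of free groups. *Acta Math.*, 1986.

A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*, 2020.

N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

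N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Lower bounds

For any laws $\mathbb P,\mathbb P'$, statistic $\phi$ and reals $c,c'$,
$$\tfrac12\mathbb E(\phi-c)^2+\tfrac12\mathbb E'(\phi-c')^2\ge\big(1-\mathrm{TV}(\mathbb P,\mathbb P')\big)\frac{(c-c')^2}4.\tag{2}$$
This follows by integrating the pointwise bound $\frac12(\phi-c)^2+\frac12(\phi-c')^2\ge(c-c')^2/4$ against the smaller of the two densities.

### A.1 Proof of Lemma 1

Let $K=e^{1/\sigma^2}$. Take the least $k$ with $D=\binom kj\ge400Kn$, and set
$$A=\lceil100je^{4Kn}\rceil,\qquad M=nA^{k-j},\qquad N=M-n .$$
Then $k=O_{j,\sigma}(n^{1/j})$ and $\log A=O_{j,\sigma}(n)$, which gives the bound on $N$. Since $|Z|=DA^{k-j}$, we have $M/|Z|=n/D$.

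**Likelihood ratios.** Let $\nu=Q\otimes\mathcal N(0,\sigma^2)$. Relative to $\nu$, one extra point and one standard point have the respective densities
$$a_w(z,y)=\exp\Big(\frac{f_w(z)y-f_w(z)^2/2}{\sigma^2}\Big),\qquad b_w(z,y)=\frac{P_w(z)}{Q(z)}a_w(z,y).$$
Relative to $\nu^M$, the shuffled sample therefore has density
$$L_w=\mathbb E_I\prod_{i\in I}b_w(z_i,y_i)\prod_{i\notin I}a_w(z_i,y_i),$$
where $I$ is a uniform $n$-subset of $[M]$.

Fix words $w,w'$ and let $o=|Z_w\cap Z_{w'}|$. Integrating $a_wa_{w'}$ over $y$ gives $e^{\varepsilon^2/\sigma^2}\le K$ on $Z_w\cap Z_{w'}$, and $1$ elsewhere. Also $P_w(z)\le1/D$, and
$$|Z|\sum_zP_w(z)P_{w'}(z)=\frac34+\frac{|Z|o}{4D^2}.$$
Hence the inner products in $L_2(\nu)$ satisfy
$$\langle a_w,a_{w'}\rangle\le1+\frac{Ko}{|Z|},\qquad\langle a_w,b_{w'}\rangle\le1+\frac{Ko}D,\qquad\langle b_w,b_{w'}\rangle\le1+\kappa,$$
where $\kappa=K|Z|o/D^2$. For independent uniform $n$-subsets $I,I'$,
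$$\mathbb E(1+\kappa)^{|I\cap I'|}=\mathbb E_I\sum_{J\subset I}\kappa^{|J|}\Pr(J\subset I')\le\Big(1+\frac{\kappa n}M\Big)^n\le e^{Kno/D}.$$
At most $2n$ indices lie in exactly one of $I,I'$, and at most $M$ lie in neither. Therefore
$$\mathbb E_{\nu^M}[L_wL_{w'}]\le\exp\Big(\frac{KMo}{|Z|}+\frac{2Kno}D+\frac{Kno}D\Big)=e^{4Kno/D}.\tag{3}$$

**Conditioning on the test point.** Let $\mathbb P_z$ be the law of the sample when $w$ is uniform among words with $z\in Z_w$. Two independent such words differ in all $j$ erased positions with probability at least $1-j/A$. In that case $z$ is their only common pattern, so $o=1$. Otherwise $o\le D$. By (3),
$$\chi^2(\mathbb P_z\,\|\,\nu^M)\le e^{4Kn/D}-1+\frac jAe^{4Kn}\le0.0225 .$$
Thus $\mathrm{TV}(\mathbb P_z,\nu^M)\le0.075$. The law $\bar{\mathbb P}$ of the sample under a uniform word is the average of the $\mathbb P_z$. It follows that $\mathrm{TV}(\mathbb P_z,\bar{\mathbb P})\le0.15$ for every $z$.

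**The risk.** Clipping can only help, so assume $0\le\hat f\le\varepsilon$. With probability $1/2$, the test point $z$ is drawn from $Z_w$. It is then marginally uniform, and given $z$ the sample has law $\mathbb P_z$. Otherwise $z$ is independent of $w$, and lies in $Z_w$ with probability $A^{j-k}\le1/100$. By (2), the risk is at least
$$\mathbb E_{z\sim Q}\Big[\tfrac12\mathbb E_z(\hat f(z)-\varepsilon)^2+\tfrac12\bar{\mathbb E}\hat f(z)^2\Big]-\frac{\varepsilon^2}{200}\ge\frac{0.85\,\varepsilon^2}4-\frac{\varepsilon^2}{200}\ge\frac{\varepsilon^2}5.\qquad\square$$

### A.2 Proof of Lemma 2

We first work over $\mathbb C$, with the bilinear pairing $u\cdot v=\sum_iu_iv_i$.

**Two dimensions.** For $\lambda>0$ and $\varphi\in\mathbb R$, let
$$u=\frac{(e^{\lambda/p},\ e^{-\lambda/p+i\varphi})}{(2\cosh\lambda)^{1/p}},\qquad v=\frac{(e^{\lambda/q},\ e^{-\lambda/q-i\varphi})}{(2\cosh\lambda)^{1/q}}.$$
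Let $u',v'$ be these vectors with their two coordinates swapped. Then $\|u\|_p=\|v\|_q=1$ and $u\cdot v=u'\cdot v'=1$. Since $|1/p-1/q|=\delta$,
$$\zeta:=u'\cdot v=u\cdot v'=\frac{\cosh(\delta\lambda)\cos\varphi\pm i\sinh(\delta\lambda)\sin\varphi}{\cosh\lambda},$$
with a sign depending only on $p$.

As $\varphi$ varies, $\zeta$ traces an ellipse centered at $0$. At $\lambda=1$, both semi-axes are at least $\beta$. As $\lambda\to\infty$ both tend to zero, because $\delta<1$. By continuity, every $\zeta$ with $|\zeta|=\beta$ is attained by some $(\lambda,\varphi)$.

**Tensor products.** Identify a word or pattern with its set of (position, letter) pairs in $[k]\times[A]$, omitting erased positions. Then $h=|w\triangle z|$ satisfies $0\le h-j<2k$, and $h=j$ exactly when $z\in Z_w$.

Let $U_w(\zeta)$ be the tensor product over $[k]\times[A]$ with factor $u'$ at the elements of $w$ and $u$ elsewhere. Define $V_z(\zeta)$ in the same way from $v'$ and $v$. These are unit vectors in $\ell_p$ and $\ell_q$ respectively, and $U_w(\zeta)\cdot V_z(\zeta)=\zeta^h$.

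**Isolating one distance.** Let $L=2k$ and $\omega=e^{2\pi i/L}$. The unit vectors
$$\tilde\theta_w=L^{-1/p}\bigoplus_{l=1}^L\omega^{-lj}U_w(\beta\omega^l),\qquad\tilde x_z=L^{-1/q}\bigoplus_{l=1}^LV_z(\beta\omega^l)$$
satisfy
$$\tilde\theta_w\cdot\tilde x_z=\frac{\beta^h}L\sum_{l=1}^L\omega^{l(h-j)}=\beta^j\,\mathbf 1\{h=j\}.$$
The real vectors $(\mathrm{Re}\,\tilde\theta_w,\mathrm{Im}\,\tilde\theta_w)$ and $(\mathrm{Re}\,\tilde x_z,-\mathrm{Im}\,\tilde x_z)$ have the same inner product. Splitting coordinates in this way does not increase the norm whose exponent exceeds $2$. It increases the other norm by a factor of at most $\sqrt2$. Divide the latter vectors by $\sqrt2$. $\square$

### A.3 The lower bound in Theorem 1

Lemmas 1 and 2 with $j=1$ give $\mathcal R_n\ge\delta^2/(10\cosh^21)\ge\delta^2/25$.

The other term follows from Assouad's argument. Let $k=\lceil(n/\sigma^2)^{s/(s+2)}\rceil$ and $a=k^{-1/s}/2$. For $\tau\in\{\pm1\}^k$, we choose $x_1,\dots,x_k\in B_q$ and $\theta_\tau\in B_p$ with $x_i^\top\theta_\tau=a\tau_i$, as follows.

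- For $p\ge2$, take $x_i=e_i$ and $\theta_\tau=a\tau$.
- For $p<2$, index coordinates by $g\in\{\pm1\}^k$. Take $x_i(g)=2^{-k/q}g_i$ and $\theta_\tau(g)=a2^{-k/p}\tau^\top g$. Jensen's inequality gives $\|\theta_\tau\|_p\le a\sqrt k\le1$.

Let $P$ be uniform on the $x_i$. The sample laws for two sign vectors differing in one place have KL divergence $2na^2/(k\sigma^2)\le1/2$, hence total variation distance at most $1/2$. Averaging (2) over such pairs gives
$$\mathcal R_{n,0}\ge\frac{a^2}2\ge\frac1{16}\min\big\{1,(\sigma^2/n)^{2/(s+2)}\big\}\ge\frac1{16}\min\{1,\sigma/\sqrt n\}.\tag{4}$$
This bound holds even if $P$ is known. $\square$

## B Covering and comparison of samples

In this appendix, $C_p$ denotes constants that stay bounded for $p\in[3/2,3]$.

**Lemma 4.** *For $x_1,\dots,x_M\in B_q$ and $0<\varepsilon\le1$, there is a set $\mathcal C_\varepsilon\subset\mathbb R^M$ with $\log|\mathcal C_\varepsilon|\le C_p\varepsilon^{-s}\log(2M)$ such that every $\theta\in B_p$ has some $g\in\mathcal C_\varepsilon$ with $\max_i|g_i-x_i^\top\theta|\le\varepsilon$.*

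*Proof.* Let $s'=\min\{2,q\}$ be the conjugate of $s$, and let $\Psi(v)=\|v\|_q^{s'}/s'$. The standard smoothness inequality for $\ell_q$ gives
$$\Psi(v+h)\le\Psi(v)+\nabla\Psi(v)^\top h+(q+1)\|h\|_q^{s'}.$$
Start at $v=0$ and let $\eta=(\varepsilon/(2q+2))^{s-1}$. While some $i$ has $|x_i^\top(\nabla\Psi(v)-\theta)|>\varepsilon$, add $\pm\eta x_i$ to $v$, with sign opposite to that inner product.

Each step lowers $\Psi(v)-\theta^\top v$ by at least $\eta\varepsilon/2$. This potential starts at $0$ and is at least $-1$ by Young's inequality. The process therefore stops within $2/(\eta\varepsilon)$ steps, at one of at most $(2M+1)^{2/(\eta\varepsilon)}$ vectors $v$. The corresponding vectors $(x_i^\top\nabla\Psi(v))_i$ form the cover. $\square$

**Lemma 5.** *Let $V$ be an i.i.d. sample of size $n$ from $P$, and put $\rho_n=C_p\,n^{-2/s}\log^2(2n)$. Then*
$$\mathbb E\sup_{\theta\in B_p}\big(\|\theta\|_P^2-27\|\theta\|_V^2\big)\le\rho_n,\qquad\mathbb E\sup_{\theta\in B_p}\big(\|\theta\|_V^2-27\|\theta\|_P^2\big)\le\rho_n .$$

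*Proof.* By Jensen's inequality, it suffices to bound $\mathbb E\sup_\theta(\|\theta\|_V^2-27\|\theta\|_{V'}^2)$ for an independent copy $V'$. Condition on the $n$ unordered pairs of corresponding points, so that independent fair swaps determine $V$ and $V'$. Apply Lemma 4 to these $2n$ points.

For $g\in\mathcal C_\varepsilon$, let $I_g=\{i:|g_i|>2\varepsilon\}$ and $W_g=|I_g\cap V|-3|I_g\cap V'|$. Each pair contributes $0$, or $-2$, or a fair choice between $1$ and $-3$. Hence $\mathbb Ee^{W_g/2}\le1$, and
$$\mathbb E\max_g(W_g)_+\le2\log(1+|\mathcal C_\varepsilon|).$$
Let $n_V(\tau)$ count the points of $V$ with $|x^\top\theta|>\tau$. If $g$ approximates $\theta$, then $n_V(3\varepsilon)-3n_{V'}(\varepsilon)\le\min\{n,W_g\}$. Moreover,
$$\|\theta\|_V^2-27\|\theta\|_{V'}^2=\frac{18}n\int_0^1\varepsilon\,\big(n_V(3\varepsilon)-3n_{V'}(\varepsilon)\big)\,d\varepsilon .$$
The expected supremum is thus at most $C_p\int_0^1\varepsilon\min\{1,\varepsilon^{-s}\log(2n)/n\}\,d\varepsilon$. Splitting the integral at $\varepsilon=n^{-1/s}$ gives the claim. $\square$

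## C Upper bound on the floor

### C.1 Proof of Lemma 3

For a matrix $V$ with rows $V_i$, write $\|V\|_{2,q}=(\sum_i\|V_i\|_q^2)^{1/2}$. Let $[L]_q$ be the operator norm of $V\mapsto LV$ in this norm, over complex $V$.

We use the mixed-norm Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorems 4.1.2, 5.1.1 and 5.1.2). It states that if $\vartheta\in[0,1]$ and $1/q=(1-\vartheta)/q_0+\vartheta/q_1$, then $[L]_q\le[L]_{q_0}^{1-\vartheta}[L]_{q_1}^\vartheta$.

**Step 1: an operator bound.** Let $S$ be a real symmetric matrix whose entrywise absolute value $|S|$ has spectral norm at most $1$. By the triangle inequality, $[S]_1\le1$ and $[S]_\infty\le1$. So for real $\tau$, both $[e^{i\tau S}]_1$ and $[e^{i\tau S}]_\infty$ are at most $e^{|\tau|}$. Since $e^{i\tau S}$ is unitary, $[e^{i\tau S}]_2=1$. Interpolating with $q_0=2$, $q_1\in\{1,\infty\}$ and $\vartheta=\delta$ gives $[e^{i\tau S}]_q\le e^{\delta|\tau|}$. Hence
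$$[\cos\tau S]_q\le e^{\delta|\tau|},\qquad[\sin\tau S]_q\le e^{\delta|\tau|}.\tag{5}$$

**Step 2: reduction to a mixture.** For a pair $a=(P,g)$, where $g:\mathcal X\to\mathbb R$ satisfies $\mathbb E_Pg^2\le1$, put
$$\Phi_a(\gamma)=\big\|\mathbb E_P\big[g(x)(x-X^\top\gamma(x))\big]\big\|_q^2+\sigma^2\mathbb E_P\|\gamma(x)\|_2^2-28\,r(P)^2 .$$
Let $\Lambda=15/t^2+\sigma^2\alpha^2t^2/4$. It suffices to find $\gamma$ with $\Phi_a(\gamma)\le\Lambda$ for all $a$. Indeed, given $P$ and $\theta$, take $g$ proportional to $\theta^\top(x-X^\top\gamma(x))$ and apply Hölder's inequality.

Each $\Phi_a$ is convex and continuous, and it has compact sublevel sets when $P$ is uniform on $\mathcal X$. By the finite intersection property, we need only treat finite families that contain such a pair. For such a family, $\min_\gamma\max_a\Phi_a(\gamma)$ is attained. By the minimax theorem it equals $\max_\mu\inf_\gamma\sum_a\mu_a\Phi_a(\gamma)$, where $\mu$ ranges over probability vectors.

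So fix $\mu$, and discard pairs of weight zero. We must find $\gamma$ with $\sum_a\mu_a\Phi_a(\gamma)\le\Lambda$.

**Step 3: matrix form.** Let $\pi=\sum_a\mu_aP_a$, and set $\gamma=0$ off its support. On the support, define
$$T_{ax}=\frac{\sqrt{\mu_a}\,P_a(x)\,g_a(x)}{\sqrt{\pi(x)}}.$$
For any vector $\phi$, Cauchy–Schwarz gives
$$\||T|\phi\|_2^2\le\sum_a\mu_a\sum_x\frac{P_a(x)\phi_x^2}{\pi(x)}=\|\phi\|_2^2 .$$
Hence (5) applies to $S=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}$.

Let $V$ have rows $\sqrt{\pi(x)}\,x^\top$, so that $\|V\|_{2,q}\le1$. Let $\Gamma$ have rows $\sqrt{\pi(x)}\,\gamma(x)^\top$, and put $\bar r^2=\sum_a\mu_ar(P_a)^2$. Then
$$\sum_a\mu_a\Phi_a(\gamma)=\|T(V-\Gamma X)\|_{2,q}^2+\sigma^2\|\Gamma\|_{2,2}^2-28\,\bar r^2.\tag{6}$$

Row $a$ of $TV$ is $\sqrt{\mu_a}\,h_a^\top$, where $h_a=\mathbb E_{P_a}[g_a(x)x]$. For every $\theta$,
$$\theta^\top h_a\le\|\theta\|_{P_a}\le\alpha\|X\theta\|_2+r(P_a)\|\theta\|_p .$$
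The right side is the support function of the compact convex set $\alpha X^\top B_2+r(P_a)B_q$, where $B_2$ is the Euclidean ball of $\mathbb R^M$. So $h_a$ lies in this set, and we can write
$$TV=HX+E,\qquad\|H\|_{2,2}\le\alpha,\qquad\|E\|_{2,q}\le\bar r .$$

**Step 4: choosing the weights.** Write $\operatorname{sinc}y=(\sin y)/y$. Let $T=\sum_i\tau_iu_iv_i^\top$ be a singular value decomposition with all $\tau_i>0$, and set
$$G=\operatorname{sinc}\big(t\sqrt{TT^\top}\big),\qquad F=\sum_i\frac{1-\operatorname{sinc}(t\tau_i)}{\tau_i}\,v_iu_i^\top .$$
Then $TF=I-G$. Since $0\le1-\operatorname{sinc}y\le y/2$ for $y\ge0$, the spectral norm of $F$ is at most $t/2$.

By the power series, $G$ is the upper left block of $t^{-1}\int_0^t\cos(\tau S)\,d\tau$, and $GT$ is the upper right block of $t^{-1}\sin(tS)$. As $\delta t\le1$, (5) gives $[G]_q\le e$ and $[GT]_q\le e/t$.

Take $\Gamma=FH$. Then $\|\Gamma\|_{2,2}\le\alpha t/2$, and
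$$T(V-\Gamma X)=TV-(I-G)(TV-E)=GTV+(I-G)E .$$
The squared $(2,q)$-norm of this matrix is at most
$$2e^2/t^2+2(1+e)^2\bar r^2\le15/t^2+28\,\bar r^2 .$$
Substituting into (6) completes the proof. $\square$

### C.2 The upper bound in Theorem 1

If $\delta>1/3$, then $\mathcal R_n\le1\le15\delta^2$. So assume $\delta\le1/3$. Then $p\in[3/2,3]$, and $\rho_n\le Cn^{-3/5}$ for a universal $C$.

Apply Lemma 3 to the pooled inputs $X$, with $\alpha^2=27/n$ and with $\mathcal X$ a finite $\eta$-net of $B_q$. To predict at $x$, round it to a nearest $x'\in\mathcal X$ and return $\gamma(x')^\top Y$. The weights do not depend on the labels. The left side of Lemma 3 is therefore the conditional risk at the rounded point.

Since $X$ contains the standard inputs, $\alpha^2\|X\theta\|_2^2\ge27\|\theta\|^2_{X_{\rm std}}$. For $b,c\ge0$ we have $(b-c)_+^2\le(b^2-c^2)_+$. Lemma 5 then gives $\mathbb E\,r(P)^2\le\rho_n$, however $X_{\rm ext}$ was chosen.

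Rounding changes both $r(P)$ and the target value by at most $\eta$. Letting $\eta\to0$,
$$\mathcal R_n\le\frac{15}{t^2}+\frac{7\sigma^2t^2}n+28\rho_n .$$
Choose $t$ with $t^{-2}=\max\{\delta^2,\sigma/\sqrt n\}$. $\square$

### C.3 Proof of Corollary 1

Suppose an input space contains $(1+\eta)$-isomorphic copies of $\ell_q^d$ for all $d$ and all $\eta>0$. Place the vectors $x_z$ of Lemma 2 in such a copy, and extend the functionals $\theta_w$ by Hahn–Banach. After rescaling and letting $\eta\to0$, Lemma 1 gives $\mathcal R_n\ge(1-2/q)^2/25$. This also holds for $q\in\{1,\infty\}$. There, standard basis vectors on one side and indicator vectors on the other represent $f_w$ with $\varepsilon=1$.

(a) The input spaces contain the relevant $\ell_q^d$ isometrically, which gives the lower bound.

Lemma 3 uses the particular norm only through (5). Each input space here is the complex interpolation space, with parameter $\delta$, between a Hilbert space and another Schatten or group norm. The bound $e^{|\tau|}$ in Step 1 holds for any norm on the rows, so (5) holds as well.

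It remains to replace Lemma 5. Symmetrization and contraction give $\mathbb E\,r(P)^2\le(C/n)\,\mathbb E\|\sum_{i\le n}\pm x_i\|$, with independent signs. This tends to zero uniformly in the dimension, because these spaces have Rademacher type greater than $1$ (for Schatten norms, see Tomczak-Jaegermann, 1974). The argument of Appendix C.2 now applies.

(b) By the theorem of Maurey and Pisier (1976), the space contains $(1+\eta)$-isomorphic copies of $\ell_a^d$ and $\ell_b^d$ for all $d$ and all $\eta>0$. Apply the first paragraph.

(c) Take $j=1$. Encode each symbol $c\in[A]\cup\{*\}$ as $(e_0+e_c)/\sqrt2$. Encode words and patterns as tensor products of their symbols. These are Euclidean unit vectors, and $\theta_w^\top x_z=2^{-h}$, where $h$ counts the positions at which $w$ and $z$ differ. We have $h=1$ for $z\in Z_w$ and $h\ge2$ otherwise. Thus
$$(\theta_w^\top x_z-\tfrac14)_+=\tfrac14\mathbf 1\{z\in Z_w\},$$
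and Lemma 1 applies with $\varepsilon=1/4$. $\square$

## D Proof of Theorem 2

Part (b) follows from Lemmas 1 and 2, the inequality $\beta\ge\delta/2$, and monotonicity in $N$. The lower bound in (a) is (4). The upper bound uses the following lemma.

**Lemma 6.** *Given $M$ fixed inputs in $B_q$ with independent labels from the model, there is an estimator $\hat\theta\in B_p$ such that, for every set $J$ of $n$ of these inputs,*
$$\mathbb E\|\hat\theta-\theta^\star\|_J^2\le C_{p,\sigma}\big(\log(2M)/n\big)^{2/(s+2)}.$$

*Proof.* For $l\ge0$, let $\varepsilon_l=2^{-l}$. Let $\mathcal D_l$ consist of the nonempty sets $\{i:g_i-g_i'>4\varepsilon_l\}$ with $g,g'\in\mathcal C_{\varepsilon_l}$. By Lemma 4, $\log|\mathcal D_l|\le h_l:=C_p2^{ls}\log(2M)$, where we take $C_p\ge2$. Define
$$\|v\|_*=\sup_l\max_{I\in\mathcal D_l}\frac{|\sum_{i\in I}v_i|}{\sqrt{|I|\,h_l}},\qquad\hat\theta\in\operatorname*{argmin}_{\theta\in B_p}\|Y-X\theta\|_* .$$
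Let $\xi=Y-X\theta^\star$. For $u\ge2$, a union bound gives $\Pr(\|\xi\|_*>\sigma u)\le\sum_l2e^{-h_lu^2/4}$. Since $h_l\ge2^l$, this yields $\mathbb E\|\xi\|_*^2\le C\sigma^2$.

Put $v=X(\hat\theta-\theta^\star)$, so that $\|v\|_*\le2\|\xi\|_*$. Let $g,g'\in\mathcal C_{\varepsilon_l}$ approximate $\hat\theta$ and $\theta^\star$. Their set $I$ contains every $i$ with $v_i>6\varepsilon_l$, and $v_i>2\varepsilon_l$ throughout $I$. Hence
$$2\varepsilon_l|I|\le2\|\xi\|_*\sqrt{|I|h_l}.$$
Treating negative coordinates in the same way, at most $2\|\xi\|_*^2h_l/\varepsilon_l^2$ indices have $|v_i|>6\varepsilon_l$.

Since $|v_i|\le2$, summing over the ranges $6\varepsilon_l<|v_i|\le12\varepsilon_l$ gives, for every $L\ge0$,
$$\|\hat\theta-\theta^\star\|_J^2\le36\,\varepsilon_L^2+\frac{288\,\|\xi\|_*^2}n\sum_{l\le L}h_l .$$
If $\log(2M)>n$, the lemma is trivial. Otherwise, choose $\varepsilon_L$ within a factor $2$ of $(\log(2M)/n)^{1/(s+2)}$ and take expectations. $\square$

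To finish part (a), condition on the inputs and apply Lemma 6 to the whole pool, with $J=X_{\rm std}$. Since $(\hat\theta-\theta^\star)/2\in B_p$, Lemma 5 gives
$$\mathbb E\|\hat\theta-\theta^\star\|_P^2\le27\,\mathbb E\|\hat\theta-\theta^\star\|^2_{X_{\rm std}}+4\rho_n .$$
Finally, $\rho_n=O(n^{-2/(s+2)})$. $\square$

## E Proof of Theorem 3

**Upper bound.** Let $J$ minimize (1). Then $\Delta(J)\le\Delta(X_{\rm std})$, and
$$\|\theta\|_U^2-27^2\|\theta\|_{X_{\rm std}}^2=\big(\|\theta\|_U^2-27\|\theta\|_P^2\big)+27\big(\|\theta\|_P^2-27\|\theta\|^2_{X_{\rm std}}\big).$$
By Lemma 5, $\mathbb E\Delta(J)\le\rho_m+27\rho_n$.

The set $J$ depends only on inputs, so Lemma 6 applies to it with $M=n$. Let $\hat\theta$ be the resulting estimator. Apply Lemma 5 for $U$, and then (1), to the vector $(\hat\theta-\theta^\star)/2\in B_p$. This gives
$$\mathbb E\|\hat\theta-\theta^\star\|_P^2\le27^3\,\mathbb E\|\hat\theta-\theta^\star\|_J^2+108\,\mathbb E\Delta(J)+4\rho_m ,$$
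which is of the claimed order.

**Lower bound.** The term $n^{-2/(s+2)}$ follows from (4), which holds with $P$ known.

For the other term, take $B=2m$ copies of the instance of Lemmas 1 and 2 with $j=1$, on disjoint blocks of coordinates. Draw the words $w_1,\dots,w_B$ independently. Let $\theta^\star=(a_b\theta_{w_b})_{b\le B}$, where $a_b\geq0$ and $\|a\|_p=1$. Let $P$ choose a block $b$ uniformly and then draw from $P_{w_b}$.

If $n_b$ standard points fall in block $b$, augment that block with $n-n_b$ further draws from $P_{w_b}$ and $N$ draws from $Q$. The blocks are then independent instances of Lemma 1, with amplitudes $a_b\beta/\sqrt2$.

With probability $(1-1/B)^m\ge1/2$, no unlabeled point falls in a given block $b$. On that event, all observations outside the block are independent of its word and its data, so they act only as internal randomness. By Lemma 1, the conditional risk on the block is at least $a_b^2\delta^2/25$. Therefore
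$$\mathcal R_n^{(m)}\ge\frac{\delta^2}{50B}\sum_ba_b^2 .$$
For $p>2$, take every $a_b=B^{-1/p}$. For $p<2$, take $a=(1,0,\dots,0)$. In both cases the right side equals $\delta^2(2m)^{-2/s}/50$. $\square$
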